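# Vehicle routing with restocking and capacity two under asymmetric costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple depots vehicle routing with restocking, a vehicle may reload at any depot, but must finish where it began. For capacity two and a symmetric metric, the problem is known to be solvable in polynomial time if only a constant number $p$ of depots lack a starting vehicle. We ask what happens when the costs satisfy the triangle inequality but are not symmetric.

We give a deterministic $(11/7+\varepsilon)$-approximation for constant $p$ and any number of depots. Unless P = NP, there is no polynomial time approximation scheme, even for $p=0$. For each fixed number $k\ge 2$ of depots and costs given in unary, finding an optimal solution is polynomially equivalent to Exact Matching, and so can be done in randomized polynomial time. The problem is W[1]-hard with parameter $k$.

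## 1 Introduction

We study the *multiple depots capacitated vehicle routing with restocking problem* (MDCVRRP) for vehicles of capacity two. The input has $n$ unit demand customers and $k$ depots. All but at most $p$ of the depots hold a vehicle. A vehicle serves at most two customers between consecutive depot visits. It may reload at any depot, and must eventually come home. The goal is to serve everyone at minimum total travel cost.

Xu, Yang and Zhang [14] solved this problem in polynomial time for constant $p$, assuming a symmetric metric. Their algorithm finds an undirected graph with even degrees and then orients it. This is possible only because an edge costs the same in both directions. One-way streets and slopes break that assumption. *Does capacity two remain easy when the costs are asymmetric?*

The question is specific to restocking. With one depot, capacity two is a matching problem [2]. The same holds for many depots if every trip ends at the depot where it began [3]. Asymmetry is harmless in both cases, since each pair of customers can be priced by its best depot and its best order. Once trips run between different depots, as in the model of Crevier, Cordeau and Laporte [5], their directions interact: each depot needs as many arrivals as departures. We know of no earlier complexity or approximation result for the asymmetric problem with capacity two and constant $p$. Serving the customers one at a time gives an easy ratio of 2, see Section 4.

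It turns out that the problem is tied to *Exact Matching*, which asks for a perfect matching with a prescribed number of red edges. Papadimitriou and Yannakakis [12] posed this problem in 1982, and Mulmuley, Vazirani and Vazirani [11] solved it in randomized polynomial time. No deterministic polynomial time algorithm is known for general graphs; see [7] for recent progress.

**Our Contribution** All of the following results are for capacity two and asymmetric costs that satisfy the triangle inequality.

1. For constant $p$ and any number of depots, there is a deterministic polynomial time $(11/7+\varepsilon)$-approximation (Theorem 4.3). Combined with a result of Christalla and Traub [4], it gives a constant ratio for unbounded $p$ (Theorem 4.4).
2. For each fixed $k\ge2$ and costs given in unary, the problem is polynomially equivalent to Exact Matching (Theorem 5.3).
3. Even for $p=0$ and costs in $\{2,3\}$, the problem is W[1]-hard with parameter $k$. When $k$ is part of the input, it is NP-hard to approximate within some constant larger than 1 (Theorems 5.4 and 5.5).

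For the approximation, we decide in advance which customers may come first in a pair and which may come second. What remains is a minimum cost flow problem. This decision is a directed cut in the support of a linear program, and it must be good on every subset of customers at once. We find such a cut by local search, using the fact that the support can be made 4-colorable. We do not determine the best possible ratio.

**Organization** Section 2 defines the problem and restates it in terms of trips. Section 3 introduces light cuts and shows how to find them. Section 4 gives the approximation algorithms. Section 5 treats exact solutions and lower bounds.

## 2 Preliminaries

Let $G=(D,U,E)$ be the complete directed graph on $V=D\cup U$. Here $D$ is the set of $k$ *depots* and $U$ is the set of $n$ *customers*. The vehicles start at a nonempty set $S\subseteq D$. An *asymmetric metric* is a function $c:E\to\mathbb Z_{\ge0}$ with $c(uv)\le c(uw)+c(wv)$ for all $u,v,w\in V$, where $c(vv)=0$.

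**Problem 1 (2-AMDCVRRP($p$))**

INPUT: *A graph $G=(D,U,E)$, a set $S\subseteq D$ with $|D\setminus S|\le p$, and an asymmetric metric $c$.*

OUTPUT: *A minimum cost collection of closed walks such that:*

1. *every customer is visited;*
2. *every walk passes through $S$;*
3. *no walk has three customers in a row.*

We write 2-AMDCVRRP when $p$ is unrestricted, and OPT for the optimal cost.

**Trips** A *trip* is a walk $(d,d')$, $(d,u,d')$ or $(d,u,v,d')$, where $d,d'$ are depots and $u,v$ are distinct customers. We allow $d=d'$, except that the trivial walk $(d,d)$ is always discarded. The *boundary* of a trip $t$ from $d$ to $d'$ is $\partial(t)=\mathbf e_{d'}-\mathbf e_d\in\mathbb Z^D$. We extend $c$ and $\partial$ linearly to multisets and weighted sets of trips. Deleting a customer from a trip keeps its boundary and does not increase its cost.

A multiset $W$ of trips defines an undirected multigraph on $D$, with one edge between the ends of each trip. We call $W$ *anchored* if every depot on a trip of $W$ is connected to $S$ in this multigraph. We call $W$ a *solution* if it is anchored, $\partial(W)=0$, and every customer lies on exactly one trip.

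This agrees with Problem 1. Given the closed walks, we shortcut repeated visits to customers and cut the walks at the depots. Given a solution, each nontrivial component has a directed Euler tour through a vertex of $S$.

**Anchors** An *anchor* is an anchored set $F$ of at most $p$ trips, no two of which share a customer. Anchors play the role of the constrained forests of [14]. Let $D_F$ consist of $S$ and the depots on $F$. Let $U_F$ be the set of customers not on $F$, and let $G_F=G[D_F\cup U_F]$.

A *completion* of $F$ is a multiset $J$ of trips of $G_F$ such that $\partial(J)=-\partial(F)$ and every customer of $U_F$ lies on exactly one trip. A completion always exists: serve each customer by a round trip from $S$, and cancel $\partial(F)$ by trips without customers.

**Lemma 2.1** *There are $|V|^{O(p)}$ anchors. If $J$ is a completion of an anchor $F$, then $F+J$ is a solution. Every solution has this form.*

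**Proof:** There are at most $|V|^4$ trips, which gives the count. The second claim holds because $J$ only uses depots of $D_F$. For the third, take the multigraph of a solution $W$, drop the unused depots outside $S$, and contract $S$. The result is connected and has at most $p+1$ vertices. Let $F$ be the trips of a spanning tree, and let $J=W-F$. □

**Exact matchings** We use a version of Exact Matching with costs and several colors.

**Problem 2 ($h$-EM)**

INPUT: *An undirected graph $H$ with non-negative integer edge costs $w$, disjoint edge sets $R_1,\dots,R_h$, and integers $0\le r_i\le|R_i|$.*

OUTPUT: *A minimum cost perfect matching $M$ with $|M\cap R_i|=r_i$ for all $i$, if one exists.*

Exact Matching is 1-EM with $w=0$, and the edges of $R_1$ are called *red*. Its search version reduces to its decision version by deleting edges one at a time.

**Theorem 2.2 (Mulmuley, Vazirani & Vazirani [11])** *Exact Matching can be solved in randomized polynomial time.*

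In *vector subset sum*, we are given a list of vectors in $\mathbb Z_{\ge0}^h$ and a target vector, all in unary. The question is whether some sublist sums to the target.

**Theorem 2.3 (Ganian, Ordyniak & Ramanujan [6])** *Vector subset sum is W[1]-hard with parameter $h$.*

**Theorem 2.4 (Petrank [13])** *There are constants $B$ and $\gamma>0$ with the following property. Given a family of triples on $h$ elements, with each element in at most $B$ triples, it is NP-hard to distinguish two cases: some disjoint triples cover all the elements, or every set of disjoint triples misses at least $\gamma h$ elements.*

## 3 Light cuts

In this section, $H$ is a loopless directed graph on $U$ with non-negative rational arc weights $x$. We assume that the arcs entering or leaving any one vertex have total weight at most 1.

Fix $A\subseteq U$. An arc $uv$ is *forward* if $u\in A$ and $v\notin A$. It is *backward* if $u\notin A$ and $v\in A$, and it is *level* otherwise. Backward and level arcs are *bad*. For $X\subseteq U$, let $b_A(X)$ be the weight of the bad arcs with both ends in $X$.

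**Definition** The set $A$ is an *$\alpha$-light cut* if $b_A(X)\le\alpha|X|$ for every $X\subseteq U$.

An *$\alpha$-charging* splits the weight of each bad arc $e=uv$ into non-negative parts, $x(e)=y(e,u)+y(e,v)$, so that $\sum_e y(e,u)\le\alpha$ for every vertex $u$. The next lemma is a fractional form of Hakimi's orientation theorem [8].

**Lemma 3.1** *The set $A$ is $\alpha$-light if and only if it has an $\alpha$-charging. In polynomial time, we can find either an $\alpha$-charging or a set $X$ with $b_A(X)>\alpha|X|$.*

**Proof:** A charging puts all the bad weight inside $X$ on vertices of $X$, so it implies $b_A(X)\le\alpha|X|$.

Now build a network with a node for each bad arc and a node for each vertex. Join a source to each bad arc $e$ with capacity $x(e)$. Join $e$ to its two ends with infinite capacity, and join each vertex to a sink with capacity $\alpha$. A flow of value $b_A(U)$ is an $\alpha$-charging.

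If there is no such flow, a minimum cut has capacity less than $b_A(U)$. Let $X$ be the set of vertices on its source side. The capacity of the cut is at least $b_A(U)-b_A(X)+\alpha|X|$. Hence $b_A(X)>\alpha|X|$. □

### 3.1 Local search

Every cut is $1/2$-light. We can do better when $H$ has a proper 4-coloring, meaning that the two ends of each arc have different colors.

Give a forward arc *score* 5, a level arc score 1, and a backward arc score 0. Let $\Phi(A)$ be the sum of weight times score over all arcs. Giving level arcs partial credit is an instance of non-oblivious local search [10], which Alimonti [1] applied to maximum directed cuts. Here a violated set $X$ tells us where to move, and the coloring tells us which vertices to move together.

**Lemma 3.2** *Let $C_1,\dots,C_4$ be the classes of a proper 4-coloring of $H$, and let $A,X\subseteq U$. For $i\ne j$, let*
$$A_{ij}=\bigl(A\setminus(X\cap C_i)\bigr)\cup(X\cap C_j).$$
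*Then the sum over the 12 ordered pairs satisfies*
$$\sum_{i\ne j}\bigl(\Phi(A_{ij})-\Phi(A)\bigr)\ \ge\ 33\,b_A(X)-12|X|.$$

**Proof:** Say that a vertex *flips* in the move $(i,j)$ if it belongs to exactly one of $A$ and $A_{ij}$. The flipping vertices are those of $X\cap C_i\cap A$ and those of $(X\cap C_j)\setminus A$. Each vertex of $X$ flips in exactly three moves.

Adjacent vertices have different colors. So two adjacent vertices of $X$ on the same side of $A$ never flip together. If they are on opposite sides, they flip together in exactly one move, and each flips without the other in two moves.

We add up the change in the score of one arc over all 12 moves.

1. *A level arc inside $X$.* Flipping one of its ends makes it forward, and flipping the other makes it backward. The total is $3\cdot4-3\cdot1=9$.
2. *A backward arc inside $X$.* It becomes forward once and level four times. The total is $5+4=9$.
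3. *A forward arc inside $X$.* It becomes backward once and level four times. The total is $-5-16=-21$.
4. *An arc with exactly one end in $X$.* Flipping one end lowers a score by at most 4. The total is at least $-12$.

The other arcs do not change. Let $f$ and $s$ be the total weights of the arcs in cases 3 and 4. Summing the weight at each vertex of $X$ gives $2b_A(X)+2f+s\le|X|$. The sum in the lemma is therefore at least
$$9b_A(X)-21f-12s\ \ge\ 9b_A(X)-12(2f+s)\ \ge\ 33b_A(X)-12|X|.\qquad\square$$

**Theorem 3.3** *Given a proper 4-coloring of $H$ and a rational $\eta>0$, a $(4/11+\eta)$-light cut can be found in time polynomial in the input size and $1/\eta$.*

**Proof:** Start with $A=\emptyset$, and apply Lemma 3.1 with $\alpha=4/11+\eta$. Stop if it returns a charging. Otherwise it returns a nonempty set $X$ with
$$33b_A(X)-12|X|>33\eta|X|\ge33\eta.$$
By Lemma 3.2, some $A_{ij}$ has $\Phi(A_{ij})>\Phi(A)+2\eta$. Replace $A$ by this set and repeat.

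The total arc weight is at most $|U|/2$, so $0\le\Phi\le5|U|/2$. Hence there are $O(|U|/\eta)$ replacements. □

The theorem needs some assumption on $H$. In the complete directed graph on $n$ vertices with weights $1/(2n-2)$, every cut has bad weight at least $(3/8-o(1))n$, and $3/8>4/11$. A directed triangle with weights $1/2$ shows that the constant $4/11$ cannot be lowered below $1/3$.

## 4 Algorithm for 2-AMDCVRRP($p$)

Fix an anchor $F$. A *fractional completion* gives a weight $x_t\ge0$ to each trip $t$ of $G_F$, such that
$$\sum_{t\ni u}x_t=1\quad\text{for all }u\in U_F,\qquad\qquad\partial(x)=-\partial(F).$$
We call $\sum_{t\ni u}x_t$ the *coverage* of $u$. A minimum cost fractional completion is the optimum of a linear program of polynomial size.

For distinct $u,v\in U_F$, let $x(uv)$ be the total weight of the trips $(d,u,v,d')$, over all $d$ and $d'$. The *pair graph* $H_x$ has vertex set $U_F$, and an arc $uv$ of weight $x(uv)$ whenever this weight is positive. The weight at each vertex is at most 1, as Section 3 requires.

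The next lemma turns a light cut of $H_x$ into a solution.

**Lemma 4.1** *Let $x$ be a fractional completion of $F$, and let $A$ be an $\alpha$-light cut of $H_x$, where $0\le\alpha<1$. One minimum cost flow computation finds a completion $J$ with*
$$c(F)+c(J)\le\frac{c(F)+c(x)}{1-\alpha}.$$

**Proof:** We define a network $N_A$. Its nodes are the depots of $D_F$, and two nodes $u^-,u^+$ for each $u\in U_F$. It has the following uncapacitated arcs, with costs inherited from $c$:

1. $dd'$ for distinct $d,d'\in D_F$;
2. $du^-$ and $u^+d$ for $d\in D_F$ and $u\in U_F$;
3. $u^+v^-$ for $u\in A$ and $v\in U_F\setminus A$.

Each $u^-$ demands one unit and each $u^+$ supplies one unit. The net inflow at a depot $d$ must be $-\partial(F)_d$.

In an integral flow, each customer has one predecessor and one successor. If the flow uses $u^+v^-$, then the predecessor of $u$ is a depot because $u\in A$. Likewise, the successor of $v$ is a depot because $v\notin A$. So an integral flow splits into trips, and these form a completion of the same cost.

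Let $J$ come from an integral minimum cost flow. By the integrality of minimum cost flows, $c(J)$ is at most the cost of any fractional flow in $N_A$. Call a trip *admissible* if it has at most one customer, or if it is $(d,u,v,d')$ with $u\in A$ and $v\notin A$. A fractional completion that uses only admissible trips gives a flow of the same cost. We build one in three steps. Put $\lambda=1/(1-\alpha)$.

First, take an $\alpha$-charging $y$ from Lemma 3.1. Consider each trip of positive weight whose customers form a bad arc $e=uv$. Split its weight in the proportion $y(e,u):y(e,v)$. Delete $u$ from the first part and $v$ from the second part. The resulting vector $x'$ uses only admissible trips, and satisfies $\partial(x')=-\partial(F)$ and $c(x')\le c(x)$. A customer $u$ loses coverage $\sum_e y(e,u)\le\alpha$.

Second, multiply $x'$ by $\lambda$, so that every coverage is at least 1. Add each trip of $F$, with its customers deleted, with weight $\lambda-1$. The boundary is now
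$$-\lambda\,\partial(F)+(\lambda-1)\,\partial(F)=-\partial(F).$$

Third, delete each customer from a suitable fraction of its trips, so that its coverage is exactly 1. This preserves admissibility, the boundary, and the coverage of the other customers.

The result is a fractional completion on admissible trips. Hence $c(J)\le\lambda c(x)+(\lambda-1)c(F)$, and adding $c(F)$ proves the lemma. □

The choice $A=\emptyset$ and $\alpha=1/2$ serves the customers of $U_F$ one at a time, and gives ratio 2. To apply Theorem 3.3, we need to color the pair graph.

### 4.1 Coloring the pair graph

The depots only see how trips begin and end. We can therefore keep the beginnings and the ends, and choose again how they are joined.

**Lemma 4.2** *Given a fractional completion $x$, we can find in polynomial time a fractional completion $\hat x$ with $c(\hat x)\le c(x)$, together with a proper 4-coloring of $H_{\hat x}$.*

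**Proof:** We only change the weights of trips with two customers. Among these trips, let $a(d,u)$ be the weight of those that begin with $d,u$. Let $a'(v,d')$ be the weight of those that end with $v,d'$. Put
$$\mathrm{out}(u)=\sum_d a(d,u)=\sum_v x(uv),\qquad \mathrm{in}(v)=\sum_{d'}a'(v,d')=\sum_u x(uv).$$
The contribution of these trips to the boundary and to each coverage depends only on $a$ and $a'$. Their cost is
$$\sum_{d,u}a(d,u)c(du)+\sum_{u\ne v}x(uv)c(uv)+\sum_{v,d'}a'(v,d')c(vd').$$

Consider the transportation problem with variables $z(uv)\ge0$ for $u\ne v$, row sums $\mathrm{out}(u)$, column sums $\mathrm{in}(v)$, and costs $c(uv)$. The values $x(uv)$ are feasible for it. Let $z$ be an optimal extreme point. Set
$$\hat x_{(d,u,v,d')}=z(uv)\cdot\frac{a(d,u)}{\mathrm{out}(u)}\cdot\frac{a'(v,d')}{\mathrm{in}(v)}$$
if $z(uv)>0$, and set this weight to 0 otherwise. Summing shows that $\hat x$ has the same $a$ and $a'$ as $x$, and that $\hat x(uv)=z(uv)$. Thus $\hat x$ is a fractional completion and $c(\hat x)\le c(x)$.

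Since $z$ is an extreme point, its support is a forest in the bipartite graph of rows and columns. So every nonempty $X\subseteq U_F$ spans at most $2|X|-1$ arcs of $H_{\hat x}$. In particular, some vertex of $X$ has at most three neighbors in $X$. We remove such vertices one at a time, and color them greedily in the reverse order. □

The complete algorithm is in Figure 4.1.

```
LIGHTCUTROUTING(G = (D,U,E), S, c, ε)
  for each anchor F:
      x ← minimum cost fractional completion of F
      replace x as in Lemma 4.2, and 4-color H_x
      A ← a (4/11 + ε/3)-light cut of H_x
      J ← the trips of an integral minimum cost flow in N_A
      record F + J
  return the cheapest recorded solution
```

Figure 4.1. The approximation algorithm

**Theorem 4.3 (Main Theorem)** *For every $\varepsilon>0$, 2-AMDCVRRP($p$) has a deterministic $(11/7+\varepsilon)$-approximation algorithm. Its running time is $|V|^{O(p)}$ times a polynomial in the input size and $1/\varepsilon$.*

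**Proof:** We may assume that $\varepsilon$ is rational and at most $1/3$. By Lemma 2.1, everything recorded is a solution. Moreover, some anchor $F$ has a completion $J^*$ with $c(F)+c(J^*)=\mathrm{OPT}$. In the iteration for this anchor, $c(F)+c(x)\le\mathrm{OPT}$. Lemma 4.1 gives
$$c(F)+c(J)\le\frac{\mathrm{OPT}}{7/11-\varepsilon/3}\le\Bigl(\frac{11}{7}+\varepsilon\Bigr)\mathrm{OPT}.$$
The last step holds because $(\frac{11}7+\varepsilon)(\frac7{11}-\frac\varepsilon3)=1+\varepsilon(\frac{26}{231}-\frac\varepsilon3)\ge1$.

There are $|V|^{O(p)}$ iterations. Each takes polynomial time by Theorem 3.3 and Lemmas 4.1 and 4.2. □

### 4.2 Unbounded $p$

In *asymmetric multi-depot TSP*, we are given an asymmetric metric and a set of terminals. We seek minimum cost closed walks, possibly trivial, that each contain a terminal and together visit every vertex. Christalla and Traub [4] gave a $(12+2\sqrt2+\varepsilon)$-approximation for every $\varepsilon>0$.

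**Theorem 4.4** *If asymmetric multi-depot TSP has a polynomial time $\rho$-approximation, then 2-AMDCVRRP has a polynomial time $(\rho+11/7+\varepsilon)$-approximation for every $\varepsilon>0$. In particular, it has a $16.4$-approximation.*

**Proof:** Let $T$ be a $\rho$-approximate solution on $G[S\cup U]$ with terminals $S$. Shortcutting an optimal routing shows that $c(T)\le\rho\,\mathrm{OPT}$. Let $W$ be the output of Theorem 4.3 with $S$ replaced by $D$. This is a relaxation with $p=0$, so $c(W)\le(11/7+\varepsilon)\mathrm{OPT}$.

For each closed walk of $W$ that has a customer, choose a customer $u$ that directly follows a depot. Write the walk as $u$ followed by a block $P$ that ends at $u$. The block has at most one customer before its first depot, and exactly one after its last depot. Insert $P$ after one visit of $T$ to $u$.

After all insertions, shortcut the original visits of $T$ to customers. Each walk is now a concatenation of blocks and vertices of $S$, so it has no three customers in a row. Every customer is visited, and the cost is at most $c(T)+c(W)$. Finally, $12+2\sqrt2+11/7<16.4$. □

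## 5 Exact solutions and hardness

### 5.1 A constant number of depots

We reduce routing to matching and then matching to routing.

**Lemma 5.1** *2-AMDCVRRP with $k$ depots can be solved with an oracle for 1-EM, in time $|V|^{O(k)}$ times a polynomial in the input size. If all costs are at most $C\ge1$, it can be solved with an oracle for Exact Matching in $|V|^{O(k)}C^{O(1)}$ time.*

**Proof:** Since $|D\setminus S|<k$, we can try all anchors $F$. Let $m=|U_F|$. A completion consists of a set $J_1$ of trips with customers and a multiset $J_0$ of trips without customers.

We try every possible value $\beta$ of $\partial(J_1)$. This vector is supported on $D_F$, and its entries lie in $[-m,m]$ and sum to zero. Given $\beta$, the best $J_0$ is a minimum cost flow on $D_F$ with boundary $-\partial(F)-\beta$. It remains to find the best $J_1$.

Build a multigraph on $U_F$ and a copy $U_F'$ of it. Each trip of $G_F$ with two customers $u,v$ gives an edge $uv$. Each trip with one customer $u$ gives an edge $uu'$. These edges inherit the cost and the boundary of their trips. Also join every two vertices of $U'_F$ by an edge with zero cost and zero boundary.

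A perfect matching has $m$ edges, and its trips cover each customer once. Conversely, every such set of trips extends to a perfect matching, because an even number of copies remain unmatched.

Number the depots $0,\dots,k-1$, and give each edge the label
$$\ell(e)=\sum_{i=0}^{k-1}\bigl(\partial(e)_i+1\bigr)(2n+1)^i.$$
The digits are at most 2, so adding $m\le n$ labels causes no carry. Thus a perfect matching has boundary $\beta$ if and only if its total label is $\sum_i(\beta_i+m)(2n+1)^i$.

We turn labels into red edges by the standard subdivision. Replace $e$ by a path of $2\ell(e)+3$ edges. Color $\ell(e)$ of its odd-numbered edges red, and put the cost of $e$ on its first edge. A perfect matching uses either all odd-numbered or all even-numbered edges of this path, which corresponds to using $e$ or not. This is an instance of 1-EM with $|V|^{O(k)}$ vertices.

For the second claim, add $c(e)(2n+1)^k$ to each label before subdividing, and set all costs to zero. The total label now determines both the boundary and the original cost. We try each of the at most $3nC+1$ values of $c(J_1)$. □

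For the converse, take an instance of $h$-EM. Let $\Delta$ be one more than the total cost of all its edges. Create depots $d_0,\dots,d_h$, each with a vehicle. Each customer will have a *home* depot. Some arcs between customers will be *preferred*, and these carry a *surcharge*, which is zero unless stated.

1. Each vertex of $H$ is a customer with home $d_0$.
2. Each edge $e=ab$ outside $\bigcup_iR_i$ gives one preferred arc between $a$ and $b$, in either direction, with surcharge $w(e)$.
3. Each edge $e=ab\in R_i$ gives two customers $u_e,v_e$ with home $d_i$, and preferred arcs $au_e$, $bv_e$ and $u_ev_e$. The arc $au_e$ has surcharge $w(e)$.
4. For each $i\ge1$, there are $2r_i$ *return pairs*. Each consists of a new customer with home $d_i$, a new customer with home $d_0$, and a preferred arc from the former to the latter.

Both arcs between a customer and its home cost $2\Delta$. A preferred arc costs $2\Delta$ plus its surcharge. Every other arc costs $3\Delta$. All costs lie in $[2\Delta,3\Delta]$, so the triangle inequality holds. If $w=0$, all costs are 2 or 3.

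A trip $(d,u,v,d')$ is *regular* if $uv$ is preferred, $d$ is the home of $u$, and $d'$ is the home of $v$. All other trips are *irregular*.

**Lemma 5.2** *Let $n$ be the number of customers in this instance. A solution with $j$ irregular trips costs at least $3\Delta n+j\Delta$. The solutions without irregular trips correspond to the feasible matchings $M$ of the $h$-EM instance, and cost $3\Delta n+w(M)$.*

**Proof:** Define the *excess* of a trip as its cost minus $3\Delta$ for each of its customers. A solution costs $3\Delta n$ plus its total excess.

The excess of a regular trip is its surcharge. An irregular trip with two customers uses an arc of cost $3\Delta$, so its excess is at least $\Delta$. A trip with one customer has excess at least $4\Delta-3\Delta=\Delta$. A trip without customers has excess $3\Delta$. This proves the first claim.

A set of regular trips that covers each customer once is a perfect matching of preferred arcs. It uses all return pairs. For $e=ab\in R_i$, it uses either $u_ev_e$, or both $au_e$ and $bv_e$. Reading the second case as $e\in M$ gives a bijection with the perfect matchings $M$ of $H$. The total surcharge is $w(M)$.

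For $i\ge1$, there are $2|M\cap R_i|$ trips from $d_0$ to $d_i$, and $2r_i$ trips from $d_i$ to $d_0$. Every other trip ends where it starts. So the boundary is zero exactly when $|M\cap R_i|=r_i$ for all $i$. Since $S=D$, every set of trips is anchored. □

Because $w(M)<\Delta$, an optimal routing solves the $h$-EM instance.

**Theorem 5.3** *Fix $k\ge2$. Under polynomial time Turing reductions, 2-AMDCVRRP with $k$ depots is equivalent to Exact Matching if the costs are given in unary, and to 1-EM if they are given in binary. Both equivalences also hold under the restriction $S=D$.*

**Proof:** One direction is Lemma 5.1. For the other, apply Lemma 5.2 with $h=k-1$ and $R_2=\dots=R_h=\emptyset$. □

By Lemma 5.1 and Theorem 2.2, an instance with costs at most $C$ can be solved in randomized $|V|^{O(k)}C^{O(1)}$ time. Here each oracle call is repeated to make the total error probability small. A deterministic polynomial time algorithm, even for two depots and costs in $\{2,3\}$, would put Exact Matching in P.

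### 5.2 Many depots

Vector subset sum reduces to $h$-EM with $w=0$. For each nonzero vector $a$, create a cycle of length $2\|a\|_1+2$. Choose one of its two perfect matchings, and for each $i$, put $a_i$ edges of this matching in $R_i$, keeping the sets $R_i$ disjoint. Let $(r_1,\dots,r_h)$ be the target. If some $r_i>|R_i|$, the answer is no. Otherwise, using the chosen matching of a cycle corresponds to selecting its vector.

Together with Lemma 5.2, this gives a routing instance with $h+1$ depots, $p=0$ and costs in $\{2,3\}$. Its number of customers is linear in the sum of all entries.

**Theorem 5.4** *2-AMDCVRRP(0) with costs in $\{2,3\}$ is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis, there is a $\delta>0$ such that, for every sufficiently large fixed $k$, it has no deterministic $O(|V|^{\delta k})$ time algorithm.*

**Proof:** The first claim follows from Theorem 2.3 and the reduction above.

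For the second, the hypothesis and the sparsification lemma [9] give an $s>0$ such that 3-SAT has no $O(2^{sN})$ time algorithm. Here $N$ is the number of variables plus the number of clauses.

We use the textbook reduction to subset sum, with one coordinate for each variable and each clause. A literal gives the vector with a 1 for its variable and for each clause containing it. A clause gives two copies of its unit vector. The target is 1 on variables and 3 on clauses. It can be reached exactly when the formula is satisfiable.

Each coordinate sums to at most 5 over all vectors. Let $h=k-1$. Divide the coordinates into $h$ blocks of size at most $\lceil N/h\rceil$, and read each block as a number in base 6. There are no carries, so we get an equivalent instance of dimension $h$.

For fixed $k$, the routing instance has $|V|=O(N+6^{N/h})$, and it can be built in $6^{2N/h}N^{O(1)}$ time. Choose $\delta$ with $6^{2\delta}<2^s$, and let $h\ge1/\delta$. Since $k\le2h$, an $O(|V|^{\delta k})$ algorithm would solve 3-SAT in $6^{2\delta N}N^{O(1)}$ time. This is a contradiction. □

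Finally, we show that Theorem 4.3 cannot be improved to an approximation scheme unless P = NP.

**Theorem 5.5** *There is a constant $\gamma'>0$ such that 2-AMDCVRRP(0) with costs in $\{2,3\}$ is NP-hard to approximate within $1+\gamma'$.*

**Proof:** Take a family of triples as in Theorem 2.4. Apply the reduction to their incidence vectors, with the all-ones target. Each triple has 14 customers: eight on its cycle and two for each of its three edges in $\bigcup_iR_i$. Each element has four customers in its return pairs. There are at most $Bh/3$ triples, so $n\le(5B+4)h$. If disjoint triples cover all the elements, then $\mathrm{OPT}=3n$.

Now consider a solution of cost $3n+j$. By Lemma 5.2, it has at most $j$ irregular trips. Call a triple *damaged* if one of its customers lies on an irregular trip. Call an element $i$ *damaged* if it belongs to a damaged triple, or if an irregular trip contains $d_i$ or a customer of a return pair of $i$. One irregular trip damages at most two elements through its depots and six through its customers. So at most $8j$ elements are damaged.

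The regular trips of an undamaged triple determine a perfect matching of its cycle. Call the triple *selected* if this is the chosen matching. If element $i$ is undamaged, then all trips at $d_i$ are regular. Exactly two go from $d_i$ to $d_0$, and two go from $d_0$ to $d_i$ for each selected triple containing $i$. The others start and end at $d_i$. Hence $i$ lies in exactly one selected triple.

Discard the selected triples that contain a damaged element. There are at most $8Bj$ of them. The remaining selected triples are disjoint, and they miss at most $8j+24Bj\le32Bj$ elements.

In the second case of Theorem 2.4, we therefore have $j\ge\gamma h/(32B)$, and
$$\mathrm{OPT}\ \ge\ 3n\Bigl(1+\frac{\gamma}{96B(5B+4)}\Bigr).$$
Any positive $\gamma'<\gamma/(96B(5B+4))$ proves the theorem. □
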